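# Overlapping Anonymity Sets in a Multiple Input-Multiple Output Mix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Mix forwards $n$ independent Bernoulli flows to $n$ output links according to a uniformly random secret permutation. It may delay and drop packets but sends no dummies, and an eavesdropper sees all packet timings. We ask whether a Mix that cannot afford perfect anonymity should divide its flows into disjoint, publicly known groups and hide each flow within its group. We characterize the anonymity-throughput region for every $n$ and every delay limit. For every $n\ge3$ and every delay limit, there are rates at which overlapping anonymity sets beat all groupings. Our main result concerns the Mix without a per-packet delay limit. There the optimal strategies are explicit, and they need only bounded mean queues when the rates are distinct. At any throughput and for any rates, their advantage over the best random grouping is at most $\log_2(e/2)\approx0.443$ bit per flow, and this constant is best possible. Under a finite delay limit we prove the weaker bound of $\log_2\log_2 n+O(1)$ bits per flow.

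## I. Introduction

Encryption hides what a packet says but not when it travels. An observer of the links around a router can compare the timing of the incoming and outgoing streams and learn where each flow goes. A *Mix*, introduced by Chaum [1], is a router that reshapes its traffic to defeat this comparison. It pays in delay and, when packets are dropped, in throughput.

Ghaderi and Srikant [2] determined this price for two inputs, two outputs and perfect anonymity. Their Mix transmits on both outputs simultaneously. They found throughput-optimal strategies under a strict delay limit and under a mean queue length criterion, and they left Mixes with more links open. Aktaş and Soljanin [3] analyzed the delay of batch Mixes with many senders of equal rate. Venkitasubramaniam, He and Tong [4] traded throughput for anonymity across a network by choosing which relays hide their timing.

Synchronizing many flows is expensive, because the slowest flow sets the pace for all. The obvious remedy is to divide the flows into groups and synchronize each group separately. This design has theoretical support. Edman, Sivrikaya and Yener [5] measure anonymity by counting the input-output matchings consistent with the observations. Infeld [6] recently used Brégman's theorem [7] to show that balanced partitions maximize this count among comparable compatibility graphs. That comparison is combinatorial, whereas the cost of anonymity in a Mix depends on the rates of the flows. In database anonymization, moreover, overlapping anonymity sets are known to reduce distortion [8], [9]. This leads to our question: *how much anonymity does a Mix give up by dividing its flows into groups?*

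Section II characterizes the anonymity-throughput region of the Mix with $n$ inputs and $n$ outputs. Section III treats a strict delay limit. It shows that grouping can multiply the packet loss by nearly $(n-1)/\log n$, although at equal throughput it costs at most $\log\log n+O(1)$ bits per flow. Section IV removes the per-packet limit, finds the optimal strategies, and proves the main result (Proposition 5): the worst-case cost of grouping is then exactly $\log(e/2)$ bits per flow. This constant is familiar as the high-resolution excess rate of scalar quantization under absolute error [10]. Here it is an upper bound for all rates and all throughputs, with no limit taken.

## II. Multiple Input-Multiple Output Mix

The Mix has $n\ge2$ input links and $n$ output links, each carrying at most one packet per slot. The flows arrive as independent Bernoulli processes with rates $0<\lambda_1\le\dots\le\lambda_n<1$. Flow $i$ must use output $\sigma(i)$, where $\sigma$ is a uniform permutation, independent of the arrivals and known to the Mix.

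A strategy may delay and drop packets in any causal, randomized way, but it cannot create packets. A packet that is sent must leave at most $T$ slots after it arrives, where $T\in\{0,1,\dots,\infty\}$. The eavesdropper, Eve, knows the strategy. She sees all arrival times $I$ and all departure times $G$ on every link. Logarithms are to base 2, and $0\log0=0$.

**Definition 1.** The *joint anonymity* and the *marginal anonymity* of a strategy are
$$A=H(\sigma\mid I,G),\qquad \bar A=\sum_{i=1}^n H(\sigma(i)\mid I,G).$$
Its *throughput* $\Theta$ is the limit superior, as $N\to\infty$, of $1/N$ times the expected number of departures in the first $N$ slots. Its *loss* is $\sum_i\lambda_i-\Theta$.

For $n=2$, $A$ is the anonymity of [2, Section III] and $\bar A=2A$. For larger $n$ the two measures are no longer proportional, so we treat both.

### A. Synchronized groups

A *schedule* is a set of slots. It is *feasible* for flow $i$ if, for every $N$, its slots up to $N$ can be filled with distinct packets of flow $i$, each delayed by between $0$ and $T$ slots.

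The strategy of [2] extends to any nonempty set $S$ of flows. Keep one queue for each flow in $S$. In each slot, after the arrivals, send the oldest packet of every queue if all the queues are nonempty. Then discard the packets whose deadline is the current slot. Let $F_S$ be the set of slots in which transmissions occur.

**Lemma 1.** The schedule $F_S$ almost surely has a constant density $\theta(S)$, which equals $\min_{i\in S}\lambda_i$ if $T=\infty$. For every $N$, no schedule feasible for all flows in $S$ has more slots in $[1,N]$ than $F_S$.

The proof is in the Appendix. The lemma implies that $\theta(S)$ does not increase when $S$ grows. The slots in which every flow of $S$ has an arrival form a feasible schedule, so it also gives
$$\prod_{i\in S}\lambda_i\le\theta(S)\le\min_{i\in S}\lambda_i. \tag{1}$$

**Definition 2.** A *partition strategy* draws a partition of the flows, possibly at random and independently of $(\sigma,I)$. It sends each block $B$ on the schedule $F_B$. The blocks, and the set of outputs used by each block, are public. Hence
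$$A=\mathbb E\sum_B\log |B|!,\qquad \bar A=\mathbb E\sum_B|B|\log|B|,\qquad \Theta=\mathbb E\sum_B|B|\,\theta(B).$$

For finite $T$, Eve could find the blocks herself. Almost surely, a flow outside $B$ is silent for $T+1$ consecutive slots ending at some slot of $F_B$, so $F_B$ is infeasible for it.

### B. The anonymity-throughput region

Consider a list $\Gamma=(S_1,\dots,S_n)$ of sets of flows. A *matching* of $\Gamma$ is a permutation $\pi$ with $i\in S_{\pi(i)}$ for all $i$. We call $\Gamma$ a *pattern* if it has a matching. Let $\operatorname{per}\Gamma$ be the number of matchings, and put
$$\operatorname{ent}\Gamma=\max\sum_iH(\pi(i)),\qquad \theta(\Gamma)=\sum_k\theta(S_k),$$
where the maximum is over random matchings $\pi$. The uniform matching shows that $\log\operatorname{per}\Gamma\le\operatorname{ent}\Gamma$.

**Proposition 1.** Let $T\le\infty$.

(a) For every strategy there is a random pattern $\Gamma$ such that
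$$A\le\mathbb E\log\operatorname{per}\Gamma,\qquad \bar A\le\mathbb E\operatorname{ent}\Gamma,\qquad \Theta\le\mathbb E\,\theta(\Gamma).$$

(b) For every random pattern $\Gamma$ and random matching $\pi$ of $\Gamma$, there is a strategy with
$$A\ge H(\pi\mid\Gamma),\qquad \bar A\ge\sum_iH(\pi(i)\mid\Gamma),\qquad \Theta=\mathbb E\,\theta(\Gamma).$$

Thus the optimal tradeoff for $A$ is the upper boundary of the convex hull of the points $(\log\operatorname{per}\Gamma,\theta(\Gamma))$. The same holds for $\bar A$ with $\operatorname{ent}\Gamma$.

*Proof.* (a) Let $S_j$ be the set of flows for which the departures on output $j$ form a feasible schedule. Then $\Gamma=(S_1,\dots,S_n)$ is a function of $(I,G)$, and $\sigma$ is one of its matchings. This gives both entropy bounds.

By Lemma 1, output $j$ carries at most $|F_{S_j}\cap[1,N]|$ packets in the first $N$ slots. Almost surely, $|F_S\cap[1,N]|/N\to\theta(S)$ for all $S$ simultaneously. Bounded convergence gives the throughput bound.

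(b) Draw $(\Gamma,\pi)$ independently of $(\sigma,I)$. The Mix simulates the queues that define $F_{S_k}$ for every $k$. It sends and drops the real packets of flow $i$ as the simulation for $S_{\pi(i)}$ does. The throughput is $\mathbb E\,\theta(\Gamma)$.

Let $\tau=\pi\circ\sigma^{-1}$. Output $j$ follows $F_{S_{\tau(j)}}$, so $G$ is a function of $(I,\Gamma,\tau)$. Since $\sigma$ is uniform, $\tau$ is independent of $(I,\Gamma,\pi)$. As $\sigma=\tau^{-1}\circ\pi$,
$$H(\sigma\mid I,G)\ge H(\sigma\mid I,\Gamma,\tau)=H(\pi\mid\Gamma).$$
The same argument applies to each $\sigma(i)$. ∎

**Remark 1.** Suppose the rates are equal, so that $\theta(S)=\theta_{|S|}$. Brégman's theorem [7] states that $\operatorname{per}\Gamma\le\prod_k(|S_k|!)^{1/|S_k|}$. Therefore $(A/n,\Theta/n)$ is dominated by a convex combination of the points $(\frac1d\log d!,\ \theta_d)$, $1\le d\le n$. Blocks of size $d$ attain the $d$-th point whenever $d$ divides $n$. This is the counterpart in our model of the conclusion of [6].

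## III. Mix under a Strict Delay Constraint

The two propositions of this section hold for every finite $T$, and also for $T=\infty$.

### A. Partitions are not optimal

**Proposition 2.** Let $n\ge3$ and $1<\rho<(n-1)/\log n$. There are rates and a strategy with positive loss such that every partition strategy with at least the same joint anonymity has at least $\rho$ times that loss.

*Proof.* Take $\lambda_1=1/2$ and $\lambda_2=\dots=\lambda_n=1-\epsilon$. By (1), as $\epsilon\to0$, $\theta(S)$ tends to $1/2$ if $1\in S$ and to $1$ otherwise.

Let $\Gamma$ consist of two copies of $\{1,\dots,n\}$ and $n-2$ copies of $\{2,\dots,n\}$. It has $2(n-1)!$ matchings. Proposition 1 gives a strategy with $A\ge1+\log(n-1)!$ whose loss tends to $1/2$.

Every partition with two or more blocks has $\sum_B\log|B|!\le\log(n-1)!$. To match this anonymity, a partition strategy must therefore use the single block with probability at least $1/\log n$. The loss of the single block tends to $(n-1)/2$, and no partition has negative loss. The claim follows for small $\epsilon$. ∎

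### B. A general bound on the cost of partitioning

When it is measured in anonymity at equal throughput, the cost is much smaller. The next proof uses the correlated rounding of Kleinberg and Tardos [11]. Its entropy estimate is of the kind used for the strong functional representation lemma [12], [13].

**Proposition 3.** For every strategy there is a partition strategy with at least the same throughput whose anonymities $A'$ and $\bar A'$ satisfy
$$\bar A'\ge\bar A-n\log\big(e(1+\ln n)\big),\qquad A'\ge A-n\log\big(e^2(1+\ln n)\big).$$

*Proof.* Fix a pattern $\Gamma$ and a random matching that attains $\operatorname{ent}\Gamma$. The matrix $w_{ik}=\mathbb P(\pi(i)=k)$ is doubly stochastic.

In each round $r=0,1,\dots$, independently choose $k$ uniformly from $\{1,\dots,n\}$ and $u$ uniformly from $(0,1)$. Put $C=\{i:w_{ik}>u\}\subseteq S_k$. The members of $C$ that are still unassigned form a new, possibly empty, block $B_r$.

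Each flow lies in $C$ with probability $1/n$, so it is eventually assigned. The index $k$ in the round that assigns flow $i$ has distribution $(w_{ik})_k$. Since $\theta(B_r)\ge\theta(S_k)$ for a nonempty block, the throughput is at least $\sum_{i,k}w_{ik}\theta(S_k)=\theta(\Gamma)$.

Let $\alpha_r=(1-1/n)^r$. Given the set $C$ of round $r$, the mean of $|B_r|$ is $\alpha_r|C|$. We also have $\mathbb E|C|=1$, $\sum_r\alpha_r=n$, and
$$\sum_r\alpha_r\log\alpha_r=n(n-1)\log(1-1/n)\ge-n\log e.$$
Convexity of $y\log y$ now gives
$$\mathbb E\sum_r|B_r|\log|B_r|\ \ge\ n\,\mathbb E\big[|C|\log|C|\big]-n\log e.$$

Let $\ell_{ik}$ be the rank of $w_{ik}$ in column $k$, in decreasing order with ties broken arbitrarily. If $i\in C$ then $|C|\ge\ell_{ik}$, so $n\,\mathbb E[|C|\log|C|]\ge\sum_{i,k}w_{ik}\log\ell_{ik}$. For each $k$, Jensen's inequality gives
$$\sum_iw_{ik}\log\frac1{w_{ik}\ell_{ik}}\le\log\sum_{\ell=1}^n\frac1\ell\le\log(1+\ln n).$$
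Hence the partition has marginal anonymity at least $\operatorname{ent}\Gamma-n\log(e(1+\ln n))$.

Averaging over the random pattern of Proposition 1(a) proves the first bound. The second follows from $A\le\bar A$ and $\log d!\ge d\log(d/e)$. ∎

## IV. Mix without a Per-Packet Delay Limit

We now take $T=\infty$. As in [2, Section III-B], quality of service is then judged by mean queue length. With distinct rates, keeping the mean queues bounded turns out to cost neither anonymity nor throughput.

### A. The optimal strategies

**Definition 3.** A *profile* is a sequence $h=(h_1,\dots,h_n)$ of positive integers with $h_n=1$ such that
$$c_t:=h_t-h_{t-1}+1\ge0\quad\text{for all }t,\qquad\text{where }h_0:=1.$$

*Mix strategy with profile $h$:* Before transmission starts, go through the flows from the slowest to the fastest. At flow $t$, add $c_t$ tokens labeled $t$ to a pool, which then holds $h_t$ tokens. Remove one token uniformly at random and give it to flow $t$. A flow whose token has label $a$ is sent on the schedule $F_{\{a,\dots,n\}}$.

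Let $\mathcal H$ be the binary entropy function, and define
$$g(y)=y\,\mathcal H(1/y)=y\log y-(y-1)\log(y-1),$$
$$\Delta(h)=\sum_{t<n}(h_t-1)(\lambda_{t+1}-\lambda_t).$$

**Proposition 4.** Let $T=\infty$. For every strategy there is a random profile $h$ such that
$$A\le\mathbb E\sum_t\log h_t,\qquad \bar A\le\mathbb E\sum_tg(h_t),\qquad \text{loss}\ge\mathbb E\,\Delta(h). \tag{2}$$
Conversely, for every random profile, the strategy above has loss $\mathbb E\,\Delta(h)$ and anonymities at least the two values in (2). If the rates are distinct, the same guarantees can be met with mean queue lengths that are bounded in time.

For the last statement we use a many-flow version of the threshold policy of [2]. Its proof is in the Appendix.

**Lemma 2.** Let $T=\infty$, and suppose that flow $a$ is strictly slower than the other flows of $S$. Modify the definition of $F_S$ so that every queue other than that of flow $a$ drops a packet whenever it ends a slot with more than $b$ packets. For $b$ large enough, all mean queue lengths are bounded in time, and each flow has throughput $\lambda_a$.

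*Proof of Proposition 4.* In any pattern, replace $S_k$ by $\{a_k,\dots,n\}$, where $a_k=\min S_k$. This preserves $\theta(S_k)=\lambda_{a_k}$ and removes no matching. By Proposition 1, it suffices to evaluate patterns of this form.

Let $c_a$ be the number of indices $k$ with $a_k=a$, and put $h_t=c_1+\dots+c_t-(t-1)$. Build a matching by choosing $\pi(1),\pi(2),\dots$ in order. Flow $t$ may use $c_1+\dots+c_t$ indices, and the earlier flows have taken exactly $t-1$ of them. So it has $h_t$ choices. It follows that $h$ is a profile, that every profile arises in this way, and that
$$\operatorname{per}\Gamma=\prod_th_t.$$
This is the classical count for a Ferrers board [14]. The token procedure produces a uniform matching. Summation by parts gives
$$\theta(\Gamma)=\sum_ac_a\lambda_a=\sum_a\lambda_a-\Delta(h).$$

It remains to compute $\operatorname{ent}\Gamma$. For a random matching, put $X_k=\pi^{-1}(k)$, $w_{tk}=\mathbb P(X_k=t)$ and $v_{tk}=\mathbb P(X_k\ge t)$. Both $\sum_iH(\pi(i))$ and $\sum_kH(X_k)$ equal $-\sum_{t,k}w_{tk}\log w_{tk}$. Over the indices $k$ with $a_k\le t$, the $v_{tk}$ sum to $h_t$ and the $w_{tk}$ sum to $1$.

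Reveal $X_k$ by asking whether $X_k=t$ for $t=a_k,a_k+1,\dots$. The chain rule and the concavity of $\mathcal H$ give
$$\sum_kH(X_k)=\sum_t\ \sum_{k:\,a_k\le t}v_{tk}\,\mathcal H\!\left(\frac{w_{tk}}{v_{tk}}\right)\le\sum_th_t\,\mathcal H\!\left(\frac1{h_t}\right), \tag{3}$$
where terms with $v_{tk}=0$ are omitted. For the uniform matching, $w_{tk}=v_{tk}/h_t$ whenever $a_k\le t$, so equality holds. Thus $\operatorname{ent}\Gamma=\sum_tg(h_t)$, and the uniform matching is optimal for both measures.

If the rates are distinct, use the schedules of Lemma 2 in the proof of Proposition 1(b). They are still functions of $I$, so that proof is unchanged. ∎

An optimal profile is easy to compute. To maximize $A-\kappa\cdot\text{loss}$ for $\kappa\ge0$, set $V_n(1)=0$. For $t=n-1,\dots,1$ and $1\le y\le n-t+1$, set
$$V_t(y)=\log y-\kappa(y-1)(\lambda_{t+1}-\lambda_t)+\max_{y'\ge y-1}V_{t+1}(y').$$
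The optimum is $\max_yV_1(y)$. With running maxima this takes $O(n^2)$ operations. For $\bar A$, replace $\log y$ by $g(y)$.

### B. The exact cost of partitioning

We can now state the main result.

**Proposition 5.** Let $T=\infty$. For all $n$, all rates and every strategy, there is a partition strategy with at least the same throughput whose anonymities satisfy
$$A'\ge A-n\log\frac e2,\qquad \bar A'\ge\bar A-n\log\frac e2.$$
Its blocks are intervals of consecutive flows. In neither inequality can $\log(e/2)$ be replaced by a smaller constant.

The proof rounds a profile to a random partition that gives each rate $\lambda_a$ to the same expected number of flows. We state the rounding step with general weights, which are used in Remark 3. Write $\phi(y)=y\log y$.

**Lemma 3.** Let $p_1,\dots,p_n>0$ and $c_1,\dots,c_n\ge0$ have the same sum $P$. Suppose that
$$h_t:=\sum_{a\le t}c_a-\sum_{i<t}p_i\ \ge\ p_t\qquad\text{for all }t.$$
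Write $p(B)=\sum_{i\in B}p_i$. There is a random partition of $\{1,\dots,n\}$ into intervals such that
$$\mathbb E\sum_{B:\,\min B=a}p(B)=c_a\qquad\text{for all }a, \tag{4}$$
$$\mathbb E\sum_B\phi(p(B))\ \ge\ \sum_t\big[\phi(h_t)-\phi(h_t-p_t)\big]-P\log\frac e2. \tag{5}$$

*Proof.* We construct a staircase function and sample it on a randomly shifted unit grid, as in dithered quantization. Put $z_a=p_1+\dots+p_{a-1}$, so that $z_1=0$ and $z_{n+1}=P$. The definition of $h$ gives
$$h_a-c_a=h_{a-1}-p_{a-1}\ \ (a\ge2),\qquad h_1-c_1=0=h_n-p_n. \tag{6}$$
In particular, $0\le c_a\le h_a$.

*Step 1: the staircase.* We choose points $s_1\le\dots\le s_{n+1}=0$ and define $x(s)=z_a$ on $J_a=[s_a,s_{a+1})$ and $x(s)=P$ for $s\ge0$. Let $M(s)=\int_s^{s+1}x(u)\,du$. We arrange that each $J_a$ has length at most $1$ and that
$$M(s_{a+1})=z_a+h_a,\qquad M(s_a)=z_a+h_a-c_a. \tag{7}$$

Proceed from $a=n$ down to $a=1$. The first equation holds for $a=n$, since $M(0)=P=z_n+p_n$. Suppose that $x$ is defined on $[s_{a+1},\infty)$ and the first equation holds for $a$. Extend $x$ to the left by the value $z_a$ on an interval of length $\nu$. As $\nu$ goes from $0$ to $1$, $M(s_{a+1}-\nu)$ moves continuously from $z_a+h_a$ to $z_a$. Since $0\le c_a\le h_a$, some choice $s_a=s_{a+1}-\nu$ satisfies the second equation. By (6), this is also the first equation for $a-1$.

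At the last step $M(s_1)=0$. Since $x>0$ on $[s_2,\infty)$, the interval $J_1$ has length exactly $1$.

*Step 2: the partition.* Let $U$ be uniform on $J_1$. The sequence $x(U),x(U+1),\dots$ rises from $0$ to $P$. For each jump from $z_a$ to $z_{a'}>z_a$, form the block $\{a,\dots,a'-1\}$, whose weight is $z_{a'}-z_a$.

Put $m(s)=x(s+1)-x(s)$. This function is positive on $[s_1,0)$, vanishes for $s\ge0$, and equals $M'(s)$ except at finitely many points. The points $U,U+1,\dots$ have unit intensity on $[s_1,\infty)$. Therefore
$$\mathbb E\sum_{B:\,\min B=a}p(B)=\int_{J_a}m=M(s_{a+1})-M(s_a)=c_a,$$
which is (4). In the same way,
$$\int_{s_1}^0m=P,\qquad \mathbb E\sum_B\phi(p(B))=\int_{s_1}^0m\log m. \tag{8}$$

*Step 3: two identities.* Let $R(s)=M(s)-x(s)\ge0$. On $J_a$, the function $R$ has derivative $m$, and by (7) it rises from $h_a-c_a$ to $h_a$. Since $\phi'(y)=\log(ey)$,
$$\int_{J_a}m\log(eR)=\phi(h_a)-\phi(h_a-c_a).$$
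By (6), the numbers $h_a-c_a$ are a cyclic shift of the numbers $h_a-p_a$. Summing over $a$ gives
$$\int_{s_1}^0m\log(eR)=\sum_t\big[\phi(h_t)-\phi(h_t-p_t)\big]. \tag{9}$$

Next, $x=0$ on $[s_1,s_1+1)$ and $x=P$ on $[0,\infty)$. Hence $\int_{s_1}^0[x(s+u)-x(s)]\,ds=uP$ for $0\le u\le1$. Integrating over $u$ gives
$$\int_{s_1}^0R=\frac P2. \tag{10}$$

*Step 4: comparison.* Apply Jensen's inequality with the probability density $m/P$. By (10),
$$\int_{s_1}^0m\log\frac{eR}{m}\ \le\ P\log\left(\frac eP\int_{s_1}^0R\right)=P\log\frac e2.$$
Together with (8) and (9), this is (5). ∎

*Proof of Proposition 5.* By Proposition 4 it suffices to treat one profile $h$ and then average. Apply Lemma 3 with all $p_i=1$. By (4), the resulting partition strategy has throughput
$$\mathbb E\sum_B|B|\lambda_{\min B}=\sum_ac_a\lambda_a,$$
so its loss is $\Delta(h)$. By (5),
$$\bar A'\ge\sum_tg(h_t)-n\log\frac e2. \tag{11}$$

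For the joint anonymity, let $h'_t$ be the number of flows $i\ge t$ in the block of $t$. On a block $B$ it takes the values $|B|,\dots,2,1$. Thus $A'=\mathbb E\sum_t\log h'_t$ and $\bar A'=\mathbb E\sum_tg(h'_t)$. Moreover,
$$h'_t=\sum_{B:\,\min B\le t}|B|-(t-1),$$
so (4) gives $\mathbb Eh'_t=h_t$.

Let $q(y)=g(y)-\log y=(y-1)\log\frac y{y-1}$, with $q(1)=0$. This function is concave on $[1,\infty)$, because $q''(y)=-\log e/(y^2(y-1))$. Therefore
$$A'=\bar A'-\mathbb E\sum_tq(h'_t)\ \ge\ \bar A'-\sum_tq(h_t)\ \ge\ \sum_t\log h_t-n\log\frac e2,$$
where the last step uses (11).

To see that the constant is best possible, take $\lambda_t=t\epsilon$ with $\epsilon=1/(n+1)$. Use the profile $h_t=\min(k,n-t+1)$. Its strategy has
$$A\ge(n-k)\log k,\qquad \bar A\ge(n-k)g(k),\qquad \text{loss}\le n(k-1)\epsilon.$$

Consider any partition strategy with no greater loss, and let $K$ be the size of the block of a uniformly chosen flow. A block of size $d$ loses at least $\epsilon d(d-1)/2$, so $\mathbb EK\le2k-1$. Hence
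$$\bar A'/n=\mathbb E\log K\le\log(2k-1).$$
For each $\eta>0$, Stirling's formula gives a constant $C_\eta$ with $(d!)^{1/d}\le(1+\eta)d/e+C_\eta$ for all $d$. Hence
$$A'/n=\mathbb E\log\big((K!)^{1/K}\big)\le\log\big(2k(1+\eta)/e+C_\eta\big).$$
Let $n\to\infty$, then $k\to\infty$, then $\eta\to0$. Since $g(k)-\log k\to\log e$, the lower bounds on both gaps per flow tend to $\log(e/2)$. ∎

For the marginal anonymity, most of the gap appears with a pool of only two tokens. With $k=2$ and large $n$, the strategy above gives $2$ bits per flow. A partition with the same loss gives at most $\log3\approx1.585$.

**Remark 2.** The assumption $T=\infty$ cannot be removed from Proposition 5. Let $T=0$, so that $\theta(S)=\prod_{i\in S}\lambda_i$. Take $r$ slow flows of rate $1-\epsilon$ and $r$ fast flows of rate $1-\epsilon^2$. For fixed $r$, the loss of a pattern is $\epsilon\sum_{i\text{ slow}}(d_i-1)+O(\epsilon^2)$, where $d_i$ is the number of sets that contain $i$. For a partition, $d_i$ is the size of the block of $i$.

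For each slow flow, take two copies of the set consisting of that flow and all the fast flows. A uniform matching gives $\bar A\ge r+r\log(2r)$, with loss $r\epsilon+O(\epsilon^2)$.

In a partition strategy with no greater loss, the mean block size of a slow flow is at most $2+O(\epsilon)$. The expected number of slow-fast pairs that share a block is then at most $r+O(\epsilon)$. So the mean block size of a fast flow is at most $r+1+O(\epsilon)$, and $\bar A'\le r+r\log(r+1)+O(\epsilon)$. As $\epsilon\to0$ and then $r\to\infty$, the resulting lower bound on the gap tends to $1/2$ bit per flow, which exceeds $\log(e/2)$.

**Remark 3.** Lemma 3 also applies to quantization. Let $X$ have finite support $\{\xi_1<\dots<\xi_n\}$, and let $Y\le X$ take values in the same set. Let $p$ and $c$ be the laws of $X$ and $Y$, so that $h_t=\mathbb P(Y\le\xi_t\le X)\ge p_t$. The chain rule argument of (3) gives
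$$H(X\mid Y)\le\sum_th_t\,\mathcal H(p_t/h_t)=H(X)+\sum_t\big[\phi(h_t)-\phi(h_t-p_t)\big].$$
Draw the partition of Lemma 3 independently of $X$, and let $Q$ round each value down to the minimum of its block. By (4), $Q(X)$ has the law of $Y$. By (5),
$$H(Q(X)\mid Q)\le I(X;Y)+\log(e/2).$$
So for mean one-sided error, a mixture of interval quantizers is within $\log(e/2)$ bits of the rate-distortion function, for every finite source and at every rate. The general-purpose bound of [13] has overhead $\log(I(X;Y)+3.4)+1$. Reversing the order gives the same comparison between randomized padding of object sizes and mixtures of deterministic paddings, under a budget on mean overhead. Reed and Reiter [15] study deterministic and randomized padding under a per-object cap instead.

## V. Conclusions

With unequal rates, dividing the flows of a Mix into synchronized groups is not optimal in general. Without a per-packet delay limit, an optimal Mix lets each flow draw its schedule from a pool shared with slower and faster flows. Its worst-case advantage over grouping is exactly $\log(e/2)$ bits per flow, for both joint and marginal anonymity.

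Over finite delay limits we have not determined the worst-case advantage. For marginal anonymity it is asymptotically at least $1/2$ bit per flow and at most $\log\log n+O(1)$ bits per flow. Whether it is bounded by a constant remains open.

## Appendix

*Proof of Lemma 1.* For finite $T$, the ages of the queued packets form a finite Markov chain. It starts in the empty state and returns there after any $T$ slots without arrivals. The ergodic theorem gives a constant density.

For $T=\infty$, induction on the slot shows that some queue is empty at the end of every slot. So $|F_S\cap[1,N]|$ is the smallest number of arrivals by slot $N$ among the flows of $S$, and the strong law of large numbers applies.

Now let $t_1<t_2<\cdots$ be the slots in $[1,N]$ of a schedule feasible for all of $S$. Sorting the packets used preserves the delay limits. We may therefore assume that slot $t_k$ carries the packet of flow $i$ that arrived at $\beta_{ik}\in[t_k-T,t_k]$, with $\beta_{i1}<\beta_{i2}<\cdots$. We show by induction on $k$ that $F_S$ has a $k$-th slot $f_k\le t_k$, and that the packet of flow $i$ sent in that slot arrived no later than $\beta_{ik}$.

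By the induction hypothesis, $f_{k-1}<t_k$ (with $f_0=0$), and the packet that arrives at $\beta_{ik}$ is not among the first $k-1$ sent. If there has been no $k$-th transmission before $t_k$, then each queue $i$ holds this packet in slot $t_k$, and a transmission occurs. Thus $f_k\le t_k$. In slot $f_k$ this packet has not expired, so it is either queued or yet to arrive. In both cases the oldest packet in queue $i$ arrived no later than $\beta_{ik}$. ∎

*Proof of Lemma 2.* The case $|S|=1$ is trivial. Otherwise, divide time into frames of $b$ slots, and let $Z_i$ be the number of arrivals of flow $i$ in a frame. By the law of large numbers, for large $b$,
$$\delta:=\mathbb E\min_{i\in S\setminus\{a\}}Z_i-b\lambda_a>0.$$

As before, some queue is empty at the end of every slot. Let $L$ and $L'$ be the lengths of queue $a$ at the start and end of a frame, so that $|L'-L|\le b$. If $L>b$, then $L'>0$, and some other queue $i$ is empty at the end of the frame. That queue dropped nothing during the frame, because a drop leaves $b$ packets with fewer than $b$ slots remaining. All of its $Z_i$ arrivals were therefore sent, and queue $a$ sent at least as many packets.

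Consequently, the conditional mean of $L'-L$ given the past is at most $-\delta$ whenever $L>b$. For $0<\eta<\min(1/b,\delta/b^2)$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ yields
$$\mathbb E\,e^{\eta L'}\le(1-\eta\delta+\eta^2b^2)\,\mathbb E\,e^{\eta L}+e^{2\eta b}.$$
The factor in parentheses is less than $1$, so the mean length of queue $a$ is bounded in time. The other queues end each slot with at most $b$ packets. Flow $a$ drops nothing, so the expected number of transmissions in $N$ slots is $\lambda_aN-O(1)$. ∎
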